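# The Cumulants of Log-concave Measures: A Dimension-Free Converse at Every Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KLS theorem implies that each cumulant tensor of an isotropic log-concave measure has bounded operator norm, however its indices are divided into rows and columns. We ask whether log-concavity imposes any further constraint. For cumulants up to a fixed order, and up to a constant factor, it does not. For every $d$ there is a constant $c_d>0$, independent of the dimension, such that any symmetric tensors of orders $3,\dots,d$ whose flattenings have norm at most $c_d$ are exactly the cumulants of an isotropic log-concave density. The main step constructs a function with bounded Hessian and prescribed averaged derivatives, using entropic optimal transport.

## 1 Introduction

A log-concave density cannot have arbitrary moments. On the line, for instance, its skewness is at most $2$. In high dimension the constraints lie much deeper: the thin-shell theorem is a single inequality for fourth moments.

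Let $p$ be a log-concave density in $\mathbb R^n$ that is *isotropic*, meaning that it has mean zero and identity covariance. Let $\kappa_k(p)$ be its $k$-th cumulant tensor, so that $\kappa_3(p)=\mathbb E\,x^{\otimes3}$. Jiang, Lee and Vempala [JLV] conjectured a central limit theorem for $\langle x,y\rangle$ with independent $x,y\sim p$; see [Li] for a recent derivation. They tied their conjecture to the KLS conjecture through the quantity $\mathbb E\langle x,y\rangle^3=\|\kappa_3(p)\|_F^2$. Their proof rests on a list of inequalities for

$$T(A,B,C)=\sup_p\ \mathbb E\,(x^TAy)(x^TBy)(x^TCy)=\sup_p\ \big\langle\kappa_3(p),(A\otimes B\otimes C)\kappa_3(p)\big\rangle .$$

Each of these inequalities describes one aspect of the set of tensors $\kappa_3(p)$. We study this set itself, together with its analogues of higher order.

**Definition 1 (Flattening norm).** Let $S$ be a tensor of order at least two. Dividing its indices into two nonempty groups, rows and columns, turns $S$ into a matrix called a *flattening*. We write $\|S\|$ for the largest operator norm of a flattening of $S$.

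At order three, $\|\kappa_3(p)\|=\sup_{|\theta|=1}\|\mathbb E\langle x,\theta\rangle xx^T\|_F$ is the parameter introduced by Eldan [El].

Call a random vector $Y$ *$\sigma$-Poincaré* if $\operatorname{Var}f(Y)\le\sigma^2\,\mathbb E|\nabla f(Y)|^2$ for all $C^1$ functions $f$ with bounded gradient. The KLS conjecture is now a theorem.

**Theorem 2 ([BKL, SZ, BK]).** *Every isotropic log-concave vector is $C$-Poincaré, for a universal constant $C$.*

This bounds every flattening of every cumulant, by the following special case of Lemma 12.

**Lemma 3.** *If $Y$ is $\sigma$-Poincaré, then $\|\kappa_k(Y)\|\le C_k\sigma^k$ for all $k\ge2$.*

Log-concavity is a pointwise condition, and it is far more restrictive than a Poincaré inequality. One might therefore expect it to force more than Lemma 3.

**Question 4.** Which tensors are the cumulants of an isotropic log-concave measure?

Our main result answers this at every fixed order, up to a factor independent of the dimension.

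**Theorem 5 (Converse to the cumulant bound).** *For every $d\ge3$ there are constants $c_d,C_d>0$ with the following property. Let $n\ge1$, and let $S_3,\dots,S_d$ be symmetric tensors on $\mathbb R^n$ of orders $3,\dots,d$ with*
$$s:=\max_k\|S_k\|\le c_d .$$
*Then there is an isotropic log-concave density $p=e^{-V}$ in $\mathbb R^n$ with*
$$\kappa_k(p)=S_k\qquad(3\le k\le d).$$
*Moreover, the map $x\mapsto\nabla V(x)-x$ is Lipschitz with constant $C_ds\le\frac12$.*

So the set of sequences $(\kappa_3(p),\dots,\kappa_d(p))$ lies between two balls of the flattening norm, whose radii depend only on $d$.

**Remark 6.** The Lipschitz bound is optimal up to the constant, by (5.2) and Lemma 12. We do not track how the constants depend on $d$. The measures we construct have full support, so they are not uniform measures on convex bodies.

One consequence is that, after adding noise, moments of bounded order cannot tell a Poincaré inequality from log-concavity.

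**Corollary 7.** *For every $d$ there is $c_d'>0$ such that the following holds. Let $Y$ be isotropic and $\sigma$-Poincaré, let $g$ be an independent standard Gaussian vector, and let $0\le t\le c_d'/\sigma^2$. Then $\sqrt t\,Y+\sqrt{1-t}\,g$ has the same moments up to order $d$ as some isotropic log-concave vector.*

The obvious approach to Theorem 5 is to add a small polynomial to $|x|^2/2$ and discard the region where convexity fails. But the Hessian of $|x|^2/2-\epsilon\sum_i x_i^3/6$ is indefinite at a typical Gaussian point as soon as $\epsilon\sqrt{\log n}$ is large. From order four on there is a second difficulty: the Hessian is nonlinear in $x$, and the region where it is positive need not be convex. We therefore replace polynomials by the functions in the next theorem.

**Theorem 8.** *For every $d\ge2$ there is a constant $A_d$ with the following property. Let $Z$ be a $2$-Poincaré vector in $\mathbb R^n$, and let $S_2,\dots,S_d$ be symmetric tensors of orders $2,\dots,d$. Then there is $f\in C^d(\mathbb R^n)$ such that, for $2\le k\le d$,*
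$$\mathbb E\,\nabla^kf(Z)=S_k\qquad\text{and}\qquad\sup_x\|\nabla^kf(x)\|\le A_d\max_j\|S_j\| .$$

For Gaussian $Z$, this prescribes the Hermite coefficients of degrees $2,\dots,d$ of a function with bounded Hessian. The dual form of the noncommutative Khintchine inequality [LP, HM] similarly gives bounded matrix fields with prescribed linear coefficients. Here the field must also be a Hessian.

We prove Theorem 5 by passing through two larger classes of objects.

1. Section 3 realizes any tensor of bounded norm as a joint cumulant of a Poincaré vector, which need not be log-concave.
2. Section 4 couples such a vector to a Gaussian by entropic optimal transport. The transport potential has bounded Hessian, and its averaged derivatives approximate the negatives of the cumulants. This gives Theorem 8.
3. Section 5 uses a fixed point argument to turn these functions into a density.

The construction does not use Theorem 2.

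**Earlier work.** The closest results are upper bounds. Chen and Klartag [CK] proved $\|\kappa_3(p)\|_F^2\le4n$, and Letwin's inequality [Le] gives $\|\kappa_3(p)\|\le2\sqrt2$. The proofs of Theorem 2 bound, at every order, the flattenings with a single row index. In dimension one, the log-concave moment problem was studied by Eskenazis, Nayar and Tkocz [ENT]. We know of no published converse in high dimension.

Several of our tools come from elsewhere. The determinant weight in Section 3, and its analysis by matrix-weighted Poincaré inequalities with resolvent weights, are from Akbas and Sra's proof of the Matrix Spencer conjecture [AS]. The Hessian bound for entropic potentials is the one used by Chewi and Pooladian [CP], and a related decomposition of the Gaussian appears in [HST]. Lemma 12 iterates the Poincaré inequality in the manner of [AW, KS].

## 2 Preliminaries

### 2.1 Notation and Definitions

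Constants $C$, and constants in $O(\cdot)$, depend only on the orders of the tensors and derivatives involved. They never depend on $n$. A tensor is $O(a)$ if its flattening norm is at most $Ca$.

We write $\|\cdot\|_F$ for the Frobenius norm. Symmetrization, denoted $\operatorname{Sym}$, does not increase $\|\cdot\|$. If $R$ is a tensor, $R(h)$ is the contraction of its first index with the vector $h$, so that
$$\|R(h)\|_F\le\|R\|\,|h|.$$
The gradient of a tensor-valued function has one additional index.

For random tensors $F_1,\dots,F_r$, the joint cumulant $\kappa(F_1,\dots,F_r)$ is defined entrywise and carries the indices of all the $F_i$. It is multilinear, $\kappa(F)=\mathbb EF$, and $\kappa_k(Y)=\kappa(Y,\dots,Y)$. We write $Y^{[j]}$ for $j$ arguments equal to $Y$.

### 2.2 Poincaré inequalities

A Poincaré vector has finite moments of all orders. By a cutoff, its inequality extends to $C^1$ functions whose gradient grows polynomially. By summing over coordinates, it extends to vector-valued functions. For independent sums, the constants $\sigma^2$ add.

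**Theorem 9 (Brascamp–Lieb [BL]).** *Let $e^{-V}$ be a probability density on an open convex set $\Omega$, with $V\in C^2$ and $\nabla^2V\succ0$. For every square integrable $f\in C^1(\Omega)$,*
$$\operatorname{Var}f\le\mathbb E\big\langle(\nabla^2V)^{-1}\nabla f,\nabla f\big\rangle .$$

A density is *$t$-strongly log-concave* if it equals $e^{-t|x|^2/2}$ times a log-concave function. By Theorem 9 and approximation, it is $t^{-1/2}$-Poincaré.

We also need a matrix-weighted version. It is due to Cordero-Erausquin [CE], and we use the form for convex domains in [AS, Lemma 2.3].

**Theorem 10.** *Let $W$ be a smooth, integrable, positive definite matrix function on an open convex set $\Omega\subseteq\mathbb R^n$. Put $\Theta_{ij}(W)=(\partial_iW)W^{-1}(\partial_jW)-\partial_{ij}W$. Suppose that at every point, for all vectors $z_1,\dots,z_n$,*
$$\sum_{i,j}z_i^T\Theta_{ij}(W)z_j\ge\sum_iz_i^TWz_i .$$
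*Then every $C^1$ vector function $F$ with $\int_\Omega F^TWF<\infty$ satisfies*
$$\min_c\int_\Omega(F-c)^TW(F-c)\le\int_\Omega\sum_i(\partial_iF)^TW(\partial_iF).$$

### 2.3 Entropic optimal transport

The next statement is the existence of Schrödinger potentials for the cost $|x-y|^2/2$.

**Theorem 11 (see [Nu, Section 4]).** *Let $\gamma,\rho$ be probability measures on $\mathbb R^n$ with finite second moments. There are measurable $a,b:\mathbb R^n\to\mathbb R$ such that*
$$e^{\langle x,y\rangle-a(x)-b(y)}\,\gamma(dx)\rho(dy)$$
*has marginals $\gamma$ and $\rho$.*

### 2.4 A tensor inequality

Let $Y$ be $\sigma$-Poincaré, and let $F$ be a $C^N$ function whose values are tensors of order at least one. For $N\ge1$, define
$$[F]_N=\sum_{j=1}^{N-1}\sigma^j\,\|\mathbb E\nabla^jF(Y)\|+\sigma^N\sup_y\|\nabla^NF(y)\| .$$

**Lemma 12.** *For $r\ge2$ and $N_1,\dots,N_r\ge1$,*
$$\|\kappa(F_1(Y),\dots,F_r(Y))\|\le C\prod_{i=1}^r[F_i]_{N_i}$$
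*whenever each factor on the right is finite. The constant depends only on $\sum_iN_i$.*

The proof is in Appendix A. When $N_i=1$, mollification allows $F_i$ to be merely Lipschitz. Taking $F_i(y)=y$ and $N_i=1$ gives Lemma 3.

## 3 From Tensors to Poincaré Vectors

**Theorem 13.** *Let $R$ be a tensor of order $k\ge2$ on $\mathbb R^n$ with $\|R\|<1$. There is an $O(1)$-Poincaré vector $(U_1,\dots,U_k)$ in $(\mathbb R^n)^k$ with $\kappa(U_1,\dots,U_k)=R$.*

We contract the indices of $R$ with random vectors, one at a time. A Gaussian vector could increase the norm by a factor of order $\sqrt{\log n}$, so we use the following substitute.

**Lemma 14.** *Let $k\ge3$ and $K=100\cdot2^{k/2}$. There are even, $1$-strongly log-concave densities $\nu_R$ in $\mathbb R^n$, indexed by the tensors of order $k$ with $\|R\|<1$, such that for $h\sim\nu_R$:*

1. *$\|R(h)\|<K$ almost surely.*
2. *The covariance $\Sigma_R$ of $h$ satisfies $\frac12I\preceq\Sigma_R\preceq I$.*
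3. *The function $(R,h)\mapsto\nu_R(h)$ is $C^1$. Its derivative in a direction $\dot R$ equals $\ell\,\nu_R$, where $\mathbb E\ell=0$ and $\mathbb E\ell^2\le\|\dot R\|_F^2$.*

The densities and their first derivatives have Gaussian decay, locally uniformly in $R$, and vanish on the boundary of the support. This justifies the differentiations under the integral below.

**Proof of Theorem 13 using Lemma 14.** By induction on $k$, we construct laws $P_R$ for $U=(U_1,\dots,U_k)$ with three properties. Here $f$ is any $C^1$ function with bounded gradient.

- (a) $\mathbb E_R[U_1\otimes\dots\otimes U_k]=R$, and $\mathbb E_R\bigotimes_{i\in B}U_i=0$ for every nonempty $B\subseteq\{1,\dots,k-1\}$.
- (b) $\operatorname{Var}_Rf\le C\,\mathbb E_R|\nabla f|^2$.
- (c) $\|\nabla_R\,\mathbb E_Rf\|_F^2\le C\,\mathbb E_R|\nabla f|^2$.

These properties suffice. Every partition of $\{1,\dots,k\}$ into at least two blocks has a block avoiding $k$, so (a) and the moment–cumulant formula give $\kappa(U_1,\dots,U_k)=R$.

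For $k=2$, take $U=(g,R(g))$ with $g$ standard Gaussian. Properties (a) and (b) are immediate. Property (c) follows from Cauchy–Schwarz and $\mathbb E|\dot R(g)|^2=\|\dot R\|_F^2$.

For $k\ge3$, draw $h\sim\nu_R$ and set $U_1=K\Sigma_R^{-1}h$. Given $h$, draw $(U_2,\dots,U_k)$ from $P_{R(h)/K}$. Then
$$\mathbb E[U_1\otimes\dots\otimes U_k]=\mathbb E[\Sigma_R^{-1}h\otimes R(h)]=R .$$
The rest of (a) follows from $\mathbb Eh=0$ and the induction hypothesis.

Now put
$$\Phi(u,Q)=\mathbb E_Qf(u,U_2,\dots,U_k),\qquad\varphi(h)=\Phi\big(K\Sigma_R^{-1}h,\ R(h)/K\big).$$
At the point $(K\Sigma_R^{-1}h,R(h)/K)$, Jensen's inequality and (c) at order $k-1$ give
$$|\nabla_u\Phi|^2+\|\nabla_Q\Phi\|_F^2\le C\,\mathbb E\big[|\nabla f|^2\mid h\big].\tag{3.1}$$
The map $h\mapsto R(h)$ is a contraction into the Frobenius norm, so the same bound holds for $|\nabla\varphi|^2$. Since $\nu_R$ is $1$-strongly log-concave,
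$$\operatorname{Var}\varphi(h)\le C\,\mathbb E_R|\nabla f|^2.\tag{3.2}$$
Adding the expected conditional variance, which is bounded by (b) at order $k-1$, proves (b).

For (c), the derivative of $\mathbb E_Rf$ in the direction $\dot R$ is
$$\mathbb E[\ell\varphi]-K\,\mathbb E\big\langle\nabla_u\Phi,\ \Sigma_R^{-1}\dot\Sigma\,\Sigma_R^{-1}h\big\rangle+K^{-1}\mathbb E\big\langle\nabla_Q\Phi,\dot R(h)\big\rangle .$$
For symmetric $A$ we have $\langle\dot\Sigma,A\rangle=\mathbb E[\ell\,h^TAh]$ and $\operatorname{Var}(h^TAh)\le4\|A\|_F^2$. Hence $\|\dot\Sigma\|_F\le2\|\dot R\|_F$. Also $\mathbb E\|\dot R(h)\|_F^2\le\|\dot R\|_F^2$. By Cauchy–Schwarz, (3.1) and (3.2), each of the three terms is at most $C\|\dot R\|_F(\mathbb E_R|\nabla f|^2)^{1/2}$ in absolute value. ∎

To prove Lemma 14 we use the convex barrier
$$\Gamma(M)=-3\log\det(I-M^2),$$
defined on symmetric matrices with $\|M\|_{\rm op}<1$. The following estimate is proved in Appendix B by the method of [AS].

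**Lemma 15.** *Let $M(h)=\sum_ih_iM_i$, where the $M_i$ are symmetric and $\sum_iM_i^2\preceq10^{-4}I$. Let $h$ have density proportional to $e^{-V}$ on $\Omega=\{h:\|M(h)\|_{\rm op}<1\}$, where $V(h)=|h|^2/2+\Gamma(M(h))$. Write $H_h[N]=D^2\Gamma(M(h))[N,N]$. Then for all symmetric $N,N_1,\dots,N_n$,*
$$\mathbb E\,H_h[N]\le30\|N\|_F^2,\qquad\mathbb E\,H_h\Big[\sum_ih_iN_i\Big]\le2400\sum_i\|N_i\|_F^2 .$$

**Proof of Lemma 14.** For a tensor $Q$ of order $k-1$, let $\mathcal DQ$ be the block diagonal matrix with blocks
$$\frac1K\begin{pmatrix}0&Q'\\Q'^T&0\end{pmatrix},$$
where $Q'$ runs over the flattenings of $Q$, one for each unordered division of the indices. Then
$$\|\mathcal DQ\|_{\rm op}=\|Q\|/K,\qquad\|\mathcal DQ\|_F\le\|Q\|_F/100.$$

Set $M(h)=\mathcal D(R(h))$. The matrix $\sum_iM_i^2$ is block diagonal, and each block is $K^{-2}$ times the Gram matrix of a flattening of $R$. So Lemma 15 applies, and we let $\nu_R$ be the density defined there. It is even and $1$-strongly log-concave, which gives $\Sigma_R\preceq I$. Part 1 holds by the definition of $\Omega$. The stated regularity holds because $\det(I-M^2)^3$, extended by zero outside the operator norm ball, is a $C^1$ function of $M$ with compact support.

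Suppose that a function $f$ has derivatives of the form
$$\partial_uf=\langle v,u\rangle+D^2\Gamma(M(h))[N,M(u)],$$
where $v$ and $N$ may depend on $h$. Since $\partial_u^2V=|u|^2+H_h[M(u)]$, Cauchy–Schwarz and Theorem 9 give
$$\operatorname{Var}f\le\mathbb E|v|^2+\mathbb E\,H_h[N].\tag{3.3}$$
For fixed $N$, the function $f_N(h)=D\Gamma(M(h))[N]$ is odd. Therefore
$$\mathbb Ef_N^2\le30\|N\|_F^2.\tag{3.4}$$

For a unit vector $u$, integration by parts gives
$$1=\mathbb E[\langle u,h\rangle\,\partial_uV]=u^T\Sigma_Ru+\mathbb E[\langle u,h\rangle f_{M(u)}].$$
The last term is at most $\sqrt{30}/100$ by (3.4). This proves part 2.

For part 3, let $\dot M(h)=\mathcal D(\dot R(h))=\sum_ih_i\dot M_i$ and $f(h)=D\Gamma(M(h))[\dot M(h)]$. Then $\ell=\mathbb Ef-f$. Apply (3.3) with $v_i=f_{\dot M_i}$ and $N=\dot M(h)$. By (3.4) and Lemma 15,
$$\mathbb E\ell^2\le2430\sum_i\|\dot M_i\|_F^2\le\|\dot R\|_F^2.\qquad∎$$

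## 4 From Poincaré Vectors to Bounded Hessians

This section proves Theorem 8. Its key step is the following lemma, which does not assume that $Y$ is log-concave.

**Lemma 16.** *Let $Y$ be $\sigma$-Poincaré with $\sigma\le1$. There is a smooth convex function $\psi$ with $\sup_y\|\nabla^k\psi(y)\|\le C_k$ for all $k\ge2$, such that*
$$\mathbb E\nabla^k\psi(Y)=-\kappa_k(Y)+O(\sigma^{k+2})\qquad\text{for all }k\ge3 .$$

The idea is to couple $Y$ with a Gaussian vector $X$ so that $X$ is strongly log-concave given $Y$, with conditional mean close to $Y-\mathbb EY$. The higher cumulants of $X$ vanish, so its conditional cumulants must on average cancel those of $Y$.

From now on we write $|f|_d=\max_{2\le j\le d}\sup_x\|\nabla^jf(x)\|$. This is a complete norm on the $C^d$ functions for which it is finite and $f(0)=0$, $\nabla f(0)=0$. We subtract affine parts without further comment.

**Proof of Theorem 8 using Lemma 16.** We first treat a single order. Let $3\le k\le d$, and let $S$ be symmetric of order $k$ with $\|S\|<1$. Take $(U_1,\dots,U_k)$ from Theorem 13 with $R=S$, independent of $Z$. For $\varepsilon\in\{\pm1\}^k$, put
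$$U_\varepsilon=\sum_i\varepsilon_iU_i,\qquad w_\varepsilon=\frac{\varepsilon_1\cdots\varepsilon_k}{2^k\,k!}.$$
By polarization,
$$\sum_\varepsilon w_\varepsilon\,\kappa_k(U_\varepsilon)=S,\qquad\sum_\varepsilon w_\varepsilon=0.\tag{4.1}$$

The vector $t(Z+U_\varepsilon)$ is $O(t)$-Poincaré. For small $t>0$, let $\psi_\varepsilon$ be the function that Lemma 16 assigns to it, and define
$$f_\varepsilon(z)=\mathbb E\,\psi_\varepsilon\big(t(z+U_\varepsilon)\big).$$
Then $|f_\varepsilon|_d\le C$. Cumulants add under independent sums, so for $3\le j\le d$,
$$\mathbb E\nabla^jf_\varepsilon(Z)=-t^{2j}\big(\kappa_j(Z)+\kappa_j(U_\varepsilon)\big)+O(t^{2j+2}).$$
Let $f=-t^{-2k}\sum_\varepsilon w_\varepsilon f_\varepsilon$. Using (4.1) and then rescaling, we obtain for every symmetric $S$ of order $k$ a function $f$ with $|f|_d\le Ct^{-2k}\|S\|$ and
$$\mathbb E\nabla^kf(Z)=S+O(t^2\|S\|),\qquad\mathbb E\nabla^jf(Z)=O(t^2\|S\|)\quad(k<j\le d).\tag{4.2}$$

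Now assume $\max_j\|S_j\|\le1$, and treat the orders $k=d,d-1,\dots,3$ in turn. At order $k$, let $S$ be $S_k$ minus the averaged $k$-th derivative of the sum of the functions chosen so far. Its norm is bounded by a constant depending only on $d$. We can therefore choose $t$, depending only on $d$ and $k$, so that the errors in (4.2) are at most $1/(2d)$. At the end, add a quadratic form to match order two. This does not affect the higher orders.

The resulting sum $f$ satisfies $|f|_d\le C$ and $\|\mathbb E\nabla^jf(Z)-S_j\|\le\frac12$ for $2\le j\le d$. Repeating the construction on the error and summing the geometric series proves the theorem. ∎

**Proof of Lemma 16.** Apply Theorem 11 to the standard Gaussian measure $\gamma$ and the law $\rho$ of $Y$, and call the coupling $(X,Y)$. The first marginal condition says that, for almost every $x$,
$$a(x)=\log\int e^{\langle x,y\rangle-b(y)}\rho(dy).$$
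The right side is convex and finite almost everywhere, hence finite everywhere. So we may take $a$ to be convex. Define
$$\psi(y)=\log\int e^{\langle x,y\rangle-a(x)}\gamma(dx).$$

The conditional law of $X$ given $Y=y$ is $e^{\langle x,y\rangle-a(x)-\psi(y)}\gamma(dx)$. For every $y\in\mathbb R^n$ this measure is $1$-strongly log-concave, and its $k$-th cumulant is $\nabla^k\psi(y)$. Lemma 3 gives $\sup_y\|\nabla^k\psi(y)\|\le C_k$ for $k\ge2$.

Put $E_k=\mathbb E\nabla^k\psi(Y)$. Since $X$ is standard Gaussian, the law of total cumulance [Br] gives, for $k\ge2$,
$$\mathbf 1_{k=2}\,I=E_k+\sum_{\pi}\kappa\big(\nabla^{|B|}\psi(Y):B\in\pi\big).\tag{4.3}$$
Here $\pi$ runs over the partitions of $\{1,\dots,k\}$ into at least two blocks, and the argument for the block $B$ carries the indices in $B$.

We claim that for every integer $q\ge0$,
$$\|E_k\|\le C_{k,q}\,\sigma^{\min(k,q)}\qquad\text{for all }k\ge3.\tag{4.4}$$
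The case $q=0$ follows from the pointwise bound. Suppose (4.4) holds for $q$. We have $[\nabla\psi]_1\le C\sigma$, and for $m\ge2$,
$$[\nabla^m\psi]_{q+1}\le\sum_{j=1}^q\sigma^j\|E_{m+j}\|+C\sigma^{q+1}\le C\sigma^{\min(m+2,\,q+1)} .$$
Apply Lemma 12 to each term of (4.3). The partition into singletons contributes $O(\sigma^k)$. Every other partition has a block of size at least two, and contributes $O(\sigma^{\min(k+2,\,q+1)})$. This proves (4.4) for $q+1$, and hence for all $q$.

Taking $q=k+1$ in the same estimate gives
$$E_k=-\kappa_k\big(\nabla\psi(Y)\big)+O(\sigma^{k+2})\qquad(k\ge3).\tag{4.5}$$

It remains to replace $\nabla\psi(Y)$ by $Y$. The case $k=2$ of (4.3) gives $E_2=I+O(\sigma^2)$. So the function $F(y)=\nabla\psi(y)-y$ satisfies
$$[F]_3\le\sigma\|E_2-I\|+\sigma^2\|E_3\|+C\sigma^3\le C\sigma^3 .$$
Replace the $k$ arguments of the cumulant in (4.5) one at a time. By Lemma 12, each replacement costs $O(\sigma^3\cdot\sigma^{k-1})$. ∎

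## 5 From Bounded Hessians to Log-concave Measures

Theorem 8 produces a function adapted to a given measure. Adding that function to the potential changes the measure, and in high dimension the new measure can be almost singular to the old one. We therefore look for a function that is adapted to the measure it defines.

**Proof of Theorem 5.** Put $S_2=0$ and $\eta=2A_ds$, and choose $c_d$ small enough that $\eta\le\frac12$. Let
$$\mathcal K=\{\phi\in C^1(\mathbb R^n):\ \phi(0)=0,\ \nabla\phi(0)=0,\ \nabla\phi\text{ is }\eta\text{-Lipschitz}\}.$$
This set is convex. By Arzelà–Ascoli, it is compact for locally uniform convergence of functions and their gradients.

For $\phi\in\mathcal K$, let $Z=Z_\phi$ have density proportional to $e^{-|z|^2/2-\phi(z)}$. This vector is $\frac12$-strongly log-concave, so it is $2$-Poincaré. For $2\le k\le d$, define
$$L_k(f,\phi)=\operatorname{Sym}\kappa\big(\nabla f(Z),Z^{[k-1]}\big).$$
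This is linear in $f$, and it is unchanged when an affine function is added to $f$.

*An integration by parts identity.* Let $F$ be a $C^1$ tensor-valued function with bounded gradient. Tilt the law of $Z$ by $e^{\langle\xi,z\rangle}$. Integration by parts under the tilted law gives
$$\operatorname{Cov}_\xi\big(F(Z),\,Z+\nabla\phi(Z)\big)=\mathbb E_\xi\nabla F(Z).$$
Differentiate $j-1$ times at $\xi=0$. Up to the order of the indices, we get for $j\ge1$
$$\kappa\big(F,Z^{[j]}\big)=\kappa\big(\nabla F,Z^{[j-1]}\big)-\kappa\big(F,\nabla\phi,Z^{[j-1]}\big).\tag{5.1}$$

Taking $F(z)=z$ gives
$$\kappa_k(Z_\phi)=\mathbf 1_{k=2}\,I-L_k(\phi,\phi).\tag{5.2}$$
Next take $F=\nabla f,\dots,\nabla^{k-1}f$ in succession. At each step, bound the last term of (5.1) by Lemma 12 with all $N_i=1$. This gives
$$\|L_k(f,\phi)-\mathbb E\nabla^kf(Z_\phi)\|\le C\eta\,|f|_d.\tag{5.3}$$

*The linear problem.* Decrease $c_d$ so that $C\eta A_d\le\frac12$, with $C$ as in (5.3). Fix $\phi\in\mathcal K$, and consider any symmetric targets for $L_2,\dots,L_d$ of norm at most $r$. By Theorem 8 and (5.3), they can be matched up to error $r/2$ by a function with $|f|_d\le A_dr$. Iterating on the error yields $f$ with $|f|_d\le2A_ds=\eta$ and
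$$L_k(f,\phi)=-S_k\qquad(2\le k\le d).\tag{5.4}$$
In particular, $f\in\mathcal K$.

*The fixed point.* Let $\mathcal F(\phi)$ be the set of $f\in\mathcal K$ satisfying (5.4). It is convex, and we have just shown that it is nonempty. Every member of $\mathcal K$ satisfies $|\nabla\phi(z)|\le|z|/2$ and $|\phi(z)|\le|z|^2/4$. By dominated convergence, each $L_k$ is continuous on $\mathcal K\times\mathcal K$, so $\mathcal F$ has a closed graph.

The Kakutani–Fan–Glicksberg theorem [Gl] states that a correspondence with these properties, on a nonempty compact convex subset of a locally convex Hausdorff space, has a fixed point. Take $\phi\in\mathcal F(\phi)$. By (5.2), $Z_\phi$ has covariance $I$ and cumulants $S_3,\dots,S_d$. The density of $Z_\phi-\mathbb EZ_\phi$ has all the required properties, with $C_d=2A_d$. ∎

**Proof of Corollary 7.** The vector $\sqrt t\,Y+\sqrt{1-t}\,g$ is isotropic. For $k\ge3$, its $k$-th cumulant is $t^{k/2}\kappa_k(Y)$, which has norm at most $C_k(t\sigma^2)^{k/2}$ by Lemma 3. If $c_d'$ is small enough, Theorem 5 applies. Cumulants up to order $d$ determine moments up to order $d$. ∎

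### 5.1 Connection to tensor inequalities

Theorem 2, Lemma 3 and Theorem 5 together reduce every homogeneous extremal problem for a cumulant to a problem about tensors alone.

**Corollary 17.** *Let $k\ge3$, and let $\Psi$ be a nonnegative function on symmetric tensors of order $k$ that is positively homogeneous of degree $m>0$. With $p$ ranging over isotropic log-concave densities,*
$$\sup_p\Psi(\kappa_k(p))\asymp\sup_{\|S\|\le1}\Psi(S),$$
*where the implied constants depend only on $k$ and $m$.*

As an illustration, we evaluate the quantity $T$ of [JLV]. For positive semidefinite $A,B,C$ with eigenvalues in decreasing order,
$$T(A,B,C)\asymp\sum_i\lambda_i(A)\lambda_i(B)\lambda_i(C).$$

For the upper bound, write each matrix as an integral of spectral projections, $A=\int_0^\infty\mathbf 1_{A>a}\,da$. For orthogonal projections $P_1,P_2,P_3$ we have
$$\|(P_1\otimes P_2\otimes P_3)S\|_F^2\le\|S\|^2\min_j\operatorname{rank}P_j .$$
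Integrating the smallest rank over the three parameters gives the stated sum.

For the lower bound, let $a_i,b_i,c_i$ be the orthonormal eigenvectors, and take $S=\sum_i\pm\operatorname{Sym}(a_i\otimes b_i\otimes c_i)$ with independent random signs. Then $\|S\|\le1$. The inner product of $\operatorname{Sym}(a_i\otimes b_i\otimes c_i)$ with $a_i\otimes b_i\otimes c_i$ is one sixth of the permanent of the Gram matrix of $a_i,b_i,c_i$, so it is at least $\frac16$. The expected value of $\langle S,(A\otimes B\otimes C)S\rangle$ is therefore at least $\frac1{36}$ of the sum.

## A Missing Proofs in Section 2.4

We use Wick products; see, for example, [LM]. For scalar random variables $(F_i)_{i\in B}$, let ${:}F_B{:}$ be the coefficient of $\prod_{i\in B}t_i$ in the formal power series
$$e^{\sum_it_iF_i}\big/\,\mathbb Ee^{\sum_it_iF_i}.$$
For tensors, the definition is applied entrywise. We have ${:}F_\emptyset{:}=1$, and $\mathbb E\,{:}F_B{:}=0$ for nonempty $B$. Writing $\kappa(F_D)$ for the joint cumulant of $(F_i)_{i\in D}$, the generating series gives three identities:

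$$\nabla\,{:}F_B{:}=\sum_{i\in B}\nabla F_i\otimes{:}F_{B\setminus i}{:}\,,\tag{A.1}$$

$$G\otimes{:}F_B{:}={:}G\,F_B{:}+\sum_{D\subseteq B}\kappa(G,F_D)\otimes{:}F_{B\setminus D}{:}\,,\tag{A.2}$$

$$\mathbb E\big[{:}F_B{:}\otimes{:}F_{B'}{:}\big]=\sum_\pi\bigotimes_{D\in\pi}\kappa(F_D).\tag{A.3}$$

In (A.3), $B$ and $B'$ are disjoint, and $\pi$ runs over the partitions of $B\cup B'$ in which every block meets both sets.

**Proof of Lemma 12.** We abbreviate $[F_i]=[F_i]_{N_i}$ and write $\|\cdot\|_2$ for the $L^2$ norm of a random vector. We prove the lemma together with the following statement, by induction on $\sum_iN_i$.

$(*)$ *Let $r\ge0$. Divide the indices into rows and columns so that every $F_i$ has a column index; there may be no row indices. Then for every fixed vector $v$,*
$$\|{:}F_1\cdots F_r{:}\,v\|_2\le C|v|\prod_i[F_i].$$

By applying $(*)$ to slices of $v$, we may also tensor the Wick product with an identity matrix.

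*Proof of $(*)$.* The case $r=0$ is trivial. For $r\ge1$, let $B_i=\{1,\dots,r\}\setminus\{i\}$, and regard the new index of a gradient as a row index. The Poincaré inequality and (A.1) bound the left side by
$$\sigma\sum_i\big\|(\nabla F_i\otimes{:}F_{B_i}{:})\,v\big\|_2 .$$

If $N_i=1$, then $\sigma\nabla F_i$ is a matrix of operator norm at most $[F_i]$ at every point. The $i$-th term is then bounded by $(*)$ for $B_i$.

If $N_i\ge2$, put $G=\nabla F_i$, so that
$$[F_i]_{N_i}=\sigma\|\mathbb EG\|+\sigma[G]_{N_i-1}.$$
Expand the $i$-th term by (A.2). The term ${:}G\,F_{B_i}{:}$ is bounded by $(*)$, with $N_i$ lowered by one. In the other terms, $\kappa(G,F_D)$ is a deterministic matrix with both row and column indices. Its norm is at most $\|\mathbb EG\|$ if $D=\emptyset$. Otherwise it is at most $C[G]_{N_i-1}\prod_{j\in D}[F_j]$, by the induction hypothesis. The remaining Wick product is bounded by $(*)$. This proves $(*)$.

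*Proof of the cumulant bound.* Fix a flattening. Since $r\ge2$, we can split $\{1,\dots,r\}$ into nonempty sets $B,B'$ such that every $F_i$ with $i\in B$ has a row index and every $F_i$ with $i\in B'$ has a column index. Put $\mathcal A={:}F_B{:}$ and $\mathcal A'={:}F_{B'}{:}$. For unit vectors $u,v$,
$$\big|\mathbb E\langle u,(\mathcal A\otimes\mathcal A')v\rangle\big|\le\|(\mathcal A^T\otimes I)u\|_2\,\|(I\otimes\mathcal A')v\|_2\le C\prod_i[F_i],$$
by $(*)$ applied to $\mathcal A^T$ and to $\mathcal A'$.

In (A.3), the one-block partition gives $\kappa(F_1,\dots,F_r)$. Every other term is a tensor product of cumulants with fewer arguments, each of which has a row index and a column index. The induction hypothesis bounds these terms, which completes the proof. ∎

## B Missing Proofs in Section 3

**Proof of Lemma 15.** Put $G=(I-M(h))^{-1}$ and $W=G\otimes G$. Then $W\succeq\frac14I$, and $We^{-V}$ is integrable on $\Omega$.

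*Curvature.* We check the hypothesis of Theorem 10 for the weight $We^{-V}$. Direct differentiation gives $\Theta_{ij}(G)=-GM_jGM_iG$ and
$$e^{V}\Theta_{ij}(We^{-V})=(\partial_{ij}V)\,W+\Theta_{ij}(G)\otimes G+G\otimes\Theta_{ij}(G).$$
Let $\tilde M_i=G^{1/2}M_iG^{1/2}$ and $\tilde z_i=W^{1/2}z_i$, and define the tensor
$$\Xi_{abce}=\sum_i(\tilde M_i)_{ab}(\tilde z_i)_{ce}.$$
The Hessian of $-\log\det(I-M(h))$ has entries $\operatorname{Tr}(\tilde M_i\tilde M_j)$, and $-\log\det(I+M(h))$ is convex. Hence
$$\sum_{i,j}(\partial_{ij}V)\,z_i^TWz_j\ge\sum_i|\tilde z_i|^2+3\|\Xi\|_F^2 .$$
On the other hand,
$$\sum_{i,j}z_i^T\big(\Theta_{ij}(G)\otimes G\big)z_j=-\sum_{a,b,c,e}\Xi_{abce}\,\Xi_{acbe}\ge-\|\Xi\|_F^2 .$$
The term $G\otimes\Theta_{ij}(G)$ obeys the same bound. So the hypothesis holds.

*Linear functions.* Let $w=\|\mathbb EW\|_{\rm op}$, so $w\ge\frac14$. Let $F(h)=\sum_ih_iF_i$ be a linear vector function, and put $\alpha^2=\sum_i|F_i|^2$. By Theorem 10, there is a vector $c$ with
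$$\mathbb E(F-c)^TW(F-c)\le w\alpha^2.$$
Since $\mathbb EF=0$ and $W\succeq\frac14I$, we have $|c|^2\le4w\alpha^2$. The triangle inequality gives
$$\mathbb E\,F^TWF\le(\sqrt w+2w)^2\alpha^2\le16w^2\alpha^2.\tag{B.1}$$

*Bounding $w$.* Let $\lambda,\lambda'\in(-1,1)$. Either $(1-\lambda)^{-1}(1-\lambda')^{-1}\le4$, or $4(\lambda^2+\lambda'^2)\ge1$. Therefore
$$W\preceq4I+4\,(M^2\otimes I+I\otimes M^2)\,W .$$
Apply (B.1) to $F=(M(h)\otimes I)v$ and to $F=(I\otimes M(h))v$, for a unit vector $v$. In both cases $\alpha^2\le10^{-4}$, so
$$w\le4+128\cdot10^{-4}\,w^2 .$$
This excludes the value $w=5$. Now replace $M$ by $tM$ with $0\le t\le1$. The quantity $w$ is continuous in $t$ by dominated convergence, and it equals $1$ at $t=0$. Hence $w<5$.

Finally, regard $N$ as a vector. Then $H_h[N]=3N^TW(h)N+3N^TW(-h)N$. The law of $h$ is even, so the first assertion follows from $w<5$, and the second follows from (B.1). ∎
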